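\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\ins}[1]{\mathsf{#1}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\title{Definable differential inclusions: an existence criterion in the plane and no Borel criterion in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local solvability is studied for differential inclusions whose right-hand side is upper semi-continuous, has compact (possibly nonconvex) values and is definable in an o-minimal structure. In the plane, a necessary and sufficient condition is obtained in terms of finite Euler polygons. In dimension three, no condition of Borel type is possible: every Suslin set is shown to be the set of parameters for which a semi-algebraic inclusion has a solution starting from the origin. For rational data the three-dimensional problem is $\Sigma^1_1$-complete. This answers, for upper semi-continuous right-hand sides, a question of Ivanov, Krastanov and Ribarska.
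\end{abstract}

{\small\textbf{2020 Mathematics Subject Classification:} 34A60, 34A36, 03C64, 03E15}

\section{Introduction}

This paper is concerned with the question when the Cauchy problem
\begin{equation}\label{incl}
\dot x\in F(x),\qquad x(0)=x_0\in\R^n,
\end{equation}
has a solution, that is, an absolutely continuous function which satisfies it almost everywhere on some interval $[0,T]$, $T>0$. The mapping $F$ is uniformly bounded and \emph{usco} (upper semi-continuous with nonempty compact values). Its values need not be convex.

A solution exists if the values are convex (cf.\ \cite{AC}), if $F$ is lower semi-continuous (Bressan \cite{B}, {\L}ojasiewicz \cite{L}), under mixed conditions (cf.\ \cite{O}, \cite{KR}), and if $F$ is cyclically monotone (Bressan, Cellina and Colombo \cite{BCC}). In general it may fail to exist. Ivanov, Krastanov and Ribarska \cite{IKR} gave a sufficient condition based on quasi-Lyapunov functions, which drive the $\varepsilon$-solutions away from the ``bad points'' of $F$. In their second open problem they ask for a necessary and sufficient condition when $F$ is definable in an o-minimal structure. They point to stratifications as the reason to expect one, and to chattering as the difficulty. For two smooth vector fields separated by a hypersurface, criteria are due to Filippov \cite{F88} in the transversal case and to Ivanov \cite{I} under higher-order assumptions on the Lie derivatives. An existence theorem for definable projection processes is proved in \cite{BR}.

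We show that the answer depends on the dimension. In the plane, a nonconstant solution exists if and only if the $\varepsilon$-solutions starting near $x_0$ can leave a fixed ball in bounded time, and it is enough to test this on finite polygons (Theorem \ref{plane}). Thus the principle behind quasi-Lyapunov functions is exact in the plane and requires no invariant partitions. For all but finitely many initial points the criterion reduces to a tangency condition at the point itself.

In $\R^3$ definability gives no simplification. For \emph{every} Suslin set $A\subseteq\R^m$ we construct a semi-algebraic family of inclusions in $\R^3$ which have a solution starting from the origin precisely when the parameter lies in $A$ (Theorem \ref{space}). Arbitrary usco families in arbitrary dimensions produce no other sets. Since a Suslin set need not be Borel, no countable combination of first-order conditions on $F$ can characterize existence. This covers sign conditions on countably many Lie derivatives, as well as the existence of semi-algebraic stratifications or Lyapunov functions with prescribed first-order properties. For rational data the problem is $\Sigma^1_1$-complete in $\R^3$ and arithmetical in $\R^2$ (Theorem \ref{effective}).

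The simulation of machines by discontinuous equations is an old idea. Asarin, Maler and Pnueli \cite{AMP} proved that reachability for piecewise constant systems is decidable in $\R^2$ and undecidable in $\R^3$. Bournez \cite{Bo} used accumulating switchings to recognize hyperarithmetical sets, in a dimension that grows with the level (see also \cite{BG}). These results concern a uniquely determined trajectory. Andretta and Marcone \cite{AM} proved that \emph{global} solvability of continuous differential equations is a complete Suslin property, the right-hand side ranging over an infinite-dimensional space. Our construction has to fit into the germ of a semi-algebraic mapping at one point of $\R^3$, where the control structure must be planar and the only memory is the distance to that point. Moreover, a germ cannot prescribe the initial state of the machine. We use Minsky's coding of counters by prime exponents \cite{Mi}, and the fact that finite but unbounded choice leads beyond the arithmetical hierarchy (cf.\ \cite{AP}). This choice is produced by a variant of Filippov's example of a nonclosed attainable set \cite{F62}.

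The paper is organized as follows. The second section collects the preliminaries. The third section contains the planar criterion with its proof and the statements for dimension three. The example which proves the latter occupies the fourth section. Remarks and open problems are given in the fifth section.

\section{Preliminaries}

We write $\B$ for the open unit ball and $T^B_S(x)$ for the Bouligand tangent cone. An \emph{$\varepsilon$-solution} is a solution of $\dot x\in F(x)+\varepsilon\overline{\B}$. A uniformly bounded mapping with nonempty values is usco if and only if its graph is closed. For a family $F(a,x)$ we put $F_a=F(a,\cdot)$.

The following observation will be used repeatedly. If $x(\cdot)$ is Lipschitz and $S$ is any set, then all but countably many points of $x^{-1}(S)$ are limits from the right of other points of $x^{-1}(S)$. Hence
\begin{equation}\label{tangent}
\dot x(t)\in T^B_S(x(t))\quad\text{for almost every } t \text{ with } x(t)\in S .
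\end{equation}

\begin{definition}[\cite{Co}, \cite{vdD}]
An o-minimal structure is a sequence of Boolean algebras of subsets of $\R^n$, $n\ge1$, which contains the algebraic sets, is closed under products and coordinate projections, and whose subsets of $\R$ are the finite unions of points and intervals. Its members are called definable. A mapping is definable if its graph is.
\end{definition}

Semi-algebraic sets are definable in every such structure. We need the following facts from \cite{Co}, \cite{vdD}. First-order formulas built from definable sets describe definable sets. Every definable set is a finite disjoint union of $C^1$ cells; so it is Borel, it is finite if it is countable, and it has dimension less than $n$ if it is meagre in $\R^n$. If $S\ne\emptyset$ is definable, then $\dim(\overline S\setminus S)<\dim S$. Definable multi-valued mappings with nonempty values have definable selections, and a definable function is continuous off a subset of smaller dimension.

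A subset of $\R^m$ is \emph{Suslin} (analytic in the sense of descriptive set theory) if it is empty or a continuous image of $\N^\N$. Projections of Borel subsets of products of Polish spaces are Suslin, and $\R$ contains Suslin sets which are not Borel (cf.\ \cite{Ke}).

\begin{thm}[\cite{B}, \cite{L}]\label{lsc}
Let $H$ be lower semi-continuous on an open set $U\subseteq\R^n$, with nonempty compact values contained in $c\overline\B$. If $p+c\theta\overline\B\subseteq U$, then $\dot x\in H(x)$, $x(0)=p$, has a solution on $[0,\theta]$.
\end{thm}

The next lemma is the usual change of time.

\begin{lem}\label{time}
Let $F:\R^n\rightrightarrows c\overline\B$ be usco and let $y:[0,T]\to\R^n$ be a Lipschitz function with $y(0)\neq y(T)$ and $\dot y\in[0,2]\,F(y)$ a.e. Then a solution of $\dot x\in F(x)$ leads from $y(0)$ to $y(T)$ in time at most $2T$.
\end{lem}

\begin{proof}
By measurable selection, $\dot y=\lambda w$ with measurable $\lambda(t)\in[0,2]$ and $w(t)\in F(y(t))$. Put $\sigma(t)=\int_0^t\lambda$. Since $\|y(t)-y(t')\|\le c|\sigma(t)-\sigma(t')|$, we have $y=z\circ\sigma$ with $z$ Lipschitz. Almost every $s\in[0,\sigma(T)]$ is a point of differentiability of $z$ of the form $\sigma(t)$, where $\dot\sigma(t)=\lambda(t)>0$ and $\dot y(t)=\lambda(t)w(t)$. At such a point $\dot z(s)=w(t)\in F(z(s))$.
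\end{proof}

The set $\Sigma$ of \emph{bad points} of $F$ is the closure of the set of points at which $F$ is not lower semi-continuous. In the plane it has a simple description (for generic continuity of tame mappings in general, cf.\ \cite{DP}).

\begin{prop}\label{structure}
Let $F:\R^2\rightrightarrows c\overline\B$ be a definable usco mapping. There is a finite set $Z\subseteq\Sigma$ such that every $p\in\Sigma\setminus Z$ has an open neighborhood $U$ with the following properties:
\begin{enumerate}[(i)]
\item $\Sigma\cap U=\{h=0\}$ for a $C^1$ function $h:U\to\R$ with nonvanishing gradient;
\item there are Hausdorff continuous mappings $F^+,F^-$ on $U$ with nonempty compact values such that $F^\pm=F$ on $\{\pm h>0\}$ and $F^\pm\subseteq F$ on $\{h=0\}$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $d_v(x)=\dist(v,F(x))$. The sets $F(x_k)$ converge in the Hausdorff metric if and only if $d_v(x_k)$ converges for every $v\in\mathbb Q^2$. Each $d_v$ is continuous off a nowhere dense set. So the definable set of discontinuity points of $F$ is meagre, and $\dim\Sigma\le1$.

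After removing finitely many points, $\Sigma$ is a finite union of definable arcs $\Gamma$ which are open in $\Sigma$. Up to an interchange of the coordinates, $\Gamma$ is the graph of a $C^1$ function $g$ over an open interval. Put $h(x)=x_2-g(x_1)$ and
$$S=\big\{x:\ 0<h(x)<\min\{1,\dist((x_1,g(x_1)),\Sigma\setminus\Gamma)\}\big\}.$$
The functions $d_v$ are continuous on $S$, and every $p\in\Gamma$ has arbitrarily small neighborhoods whose traces on $S$ are connected. Hence the cluster values of $d_v|_S$ at $p$ form an interval. The frontier of the graph of $d_v|_S$ has dimension at most one, so this interval is a point for all but finitely many $p$. Consequently, the set of $p\in\Gamma$ at which $F|_S$ has no limit is countable. Being definable, it is finite, and we add it to $Z$.

Near any other point of $\Gamma$, the extension $F^+$ of $F|_S$ by its limits is continuous on $\{h\ge0\}$. It is contained in $F$ because the graph of $F$ is closed. For $h(x)<0$ put $F^+(x)=F^+(x_1,g(x_1))$. The mapping $F^-$ is obtained in the same way.
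\end{proof}

\section{Main results}\label{main}

Up to and including Corollary \ref{pointwise}, $F:\R^2\rightrightarrows c\overline\B$ is a definable usco mapping.

Ordinary Euler polygons may zigzag across $\Sigma$ and converge to a sliding motion which solves only the convexified inclusion. In the following definition a step either avoids $\Sigma$ or is tangent to it, and crossings are paid for by jumps of small total size.

\begin{definition}\label{chain}
Let $0<\varepsilon\le1$. An $\varepsilon$-chain consists of points $p_0,\dots,p_N$, velocities $v_i\in F(p_i)+\varepsilon\overline\B$ and times $\tau_i\in(0,\varepsilon]$, $0\le i<N$, such that:
\begin{enumerate}[(i)]
\item for each $i$, either the segment $[p_i,p_i+\tau_iv_i]$ does not meet $\Sigma$, or $p_i\in\Sigma$ and $v_i\in T^B_\Sigma(p_i)$;
\item $\sum_{i<N}\|p_{i+1}-p_i-\tau_iv_i\|\le\varepsilon$.
\end{enumerate}
With $t_i=\tau_0+\dots+\tau_{i-1}$, its duration is $t_N$. Its polygon is the function which starts from $p_0$, has derivative $v_i$ on $(t_i,t_{i+1})$ and is constant after $t_N$.
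\end{definition}

The polygon is $(c+1)$-Lipschitz, and its value at $t_i$ is within $\varepsilon$ of $p_i$. A limit of polygons need not be a solution. However, its endpoints can be joined by one. The first step of the proof sorts the velocities by strata, as is customary for stratified systems (cf.\ \cite{BW}). The second step uses the dimension.

\begin{prop}\label{limit}
Consider $\varepsilon_k$-chains with $\varepsilon_k\to0$ whose durations tend to $T>0$ and whose polygons $x_k$ converge uniformly on $[0,T]$ to $x$. If $x(0)\ne x(T)$, then a solution of $\dot x\in F(x)$ leads from $x(0)$ to $x(T)$ in time at most $2T$.
\end{prop}

\begin{proof}
We claim that for almost every $t\in(0,T)$ one of the following holds:
\begin{enumerate}[(A)]
\item $\dot x(t)\in[0,1]\,F(x(t))$;
\item for arbitrarily small $\theta>0$, a solution leads from $x(t)$ to $x(t+\theta)$ in time at most $2\theta$.
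\end{enumerate}
Put $p=x(t)$ and $v=\dot x(t)$. We may assume that $v\ne0$. By \eqref{tangent} and the observation preceding it, we may also assume that $p\notin Z$ and that, if $p\in\Sigma$, then $x(t+\theta)\in\Sigma$ for arbitrarily small $\theta>0$. In the latter case $L=\R v$ is the tangent line to $\Sigma$ at $p$.

\emph{Step 1.} Take $\theta_j\searrow0$ and $k_j$ with $\varepsilon_{k_j}+\|x_{k_j}-x\|_\infty=o(\theta_j)$. Let $\mathcal I_j$ be the set of those steps $i$ of the $k_j$-th chain for which $t\le t_i<t+\theta_j$. The points $p_i$, $i\in\mathcal I_j$, tend to $p$ uniformly, and
\begin{equation}\label{average}
\sum_{i\in\mathcal I_j}\tau_i=\theta_j+o(\theta_j),\qquad \sum_{i\in\mathcal I_j}\tau_iv_i=\theta_jv+o(\theta_j).
\end{equation}
If $p\notin\Sigma$, it follows that $v\in\co F(p)$.

Let $p\in\Sigma$ and $\nu=\nabla h(p)$. Split $\mathcal I_j$ into $\mathcal I_j^+,\mathcal I_j^-,\mathcal I_j^0$ according to the sign of $h(p_i)$, and follow the function $h_+=\max\{h,0\}$ along the chain. By Definition \ref{chain}(i), its increment on the $i$-th segment is $\tau_i\langle\nu,v_i\rangle+o(\tau_i)$ on $\mathcal I_j^+$, zero on $\mathcal I_j^-$ and $o(\tau_i)$ on $\mathcal I^0_j$, uniformly in $i$. The jumps contribute $o(\theta_j)$. The total increment is $h_+(x(t+\theta_j))-h_+(p)+o(\theta_j)$, which is $o(\theta_j)$ because $\langle\nu,v\rangle=0$. The same applies to $\max\{-h,0\}$. Therefore
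$$\Big\langle\nu,\sum_{i\in\mathcal I_j^\pm}\tau_iv_i\Big\rangle=o(\theta_j).$$
The velocities with indices in $\mathcal I_j^\pm$ cluster only in $F^\pm(p)$, and those with indices in $\mathcal I_j^0$ only in $F(p)\cap L$. Dividing \eqref{average} by $\theta_j$ and passing to a subsequence, we see that $v$ is a convex combination of points of
$$(F(p)\cap L)\cup(\co F^+(p)\cap L)\cup(\co F^-(p)\cap L).$$
One of these points has the form $\mu v$ with $\mu\ge1$.

Suppose that (A) fails, so that $F(p)$ contains no such point. Then $\mu v\in\co H(p)$ for some $\mu\ge1$, where $H=F$ if $p\notin\Sigma$ and, changing the sign of $h$ if necessary, $H=F^+$ if $p\in\Sigma$. In both cases $H$ is continuous near $p$.

\emph{Step 2.} Take the largest such $\mu$. Then $\mu v$ is a boundary point of the planar convex set $\co H(p)$ and does not belong to $H(p)$. So it lies strictly between two points $w_1,w_2\in H(p)$. By the maximality of $\mu$, they are on opposite sides of the line $\R v$. Hence they are linearly independent and
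$$v=\lambda_1w_1+\lambda_2w_2,\qquad(\lambda_1,\lambda_2)\in(0,1)^2 .$$
If $p\in\Sigma$, we number them so that $\langle\nu,w_1\rangle>0>\langle\nu,w_2\rangle$.

For $\eta>0$ let $H_i(y)$ be the closure of $H(y)\cap(w_i+\eta\B)$. Near $p$ these mappings are lower semi-continuous and have nonempty values. Let $\theta$ be small, with $x(t+\theta)\in\Sigma$ if $p\in\Sigma$. Theorem \ref{lsc} gives solutions on $[0,\theta]$ of
$$\dot y_1\in H_1(y_1),\ \ y_1(0)=p,\qquad \dot y_2\in-H_2(y_2),\ \ y_2(0)=x(t+\theta).$$
If $p\in\Sigma$ and $\eta,\theta$ are small, then $h$ increases strictly from zero along both, so they stay where $H=F$. Thus in all cases $\dot y_1\in F(y_1)$ and $\dot y_2\in-F(y_2)$ a.e.

Put $\Lambda s=s_1w_1+s_2w_2$. For $s\in[0,1]^2$ we have
$$\theta^{-1}\big(y_1(\theta s_1)-y_2(\theta s_2)\big)=\Lambda s-v+e(s),$$
where $e$ is continuous and $\|e\|_\infty\le2\eta+o(1)$ as $\theta\to0$. For small $\eta$ and $\theta$, the map $s\mapsto(\lambda_1,\lambda_2)-\Lambda^{-1}e(s)$ sends $[0,1]^2$ into itself. At a Brouwer fixed point, $y_1(\theta s_1)=y_2(\theta s_2)$. Following $y_1$ to this point and then $y_2$ backwards, we obtain (B).

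\emph{Step 3.} By the Vitali covering theorem, countably many disjoint intervals $[t,t+\theta]$ as in (B) cover almost all points at which (A) fails. On each of them replace $x$ by the connecting solution, with time rescaled linearly to fill the interval. The resulting function $y$ is Lipschitz and has the same endpoints as $x$. Outside the intervals $y=x$, so $\dot y=\dot x$ almost everywhere there. Hence $\dot y\in[0,2]\,F(y)$ a.e., and Lemma \ref{time} applies.
\end{proof}

We say that the $\varepsilon$-solutions (respectively, the $\varepsilon$-chains) \emph{escape from $x_0$} if there are $\delta,T>0$ with the following property: for each $\varepsilon\in(0,1]$, one of them has duration at most $T$, starts in $x_0+\varepsilon\B$ and ends outside $x_0+\delta\B$.

\begin{thm}\label{plane}
Let $F:\R^2\rightrightarrows\R^2$ be a uniformly bounded usco mapping which is definable in an o-minimal structure. For every $x_0$ the following are equivalent:
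\begin{enumerate}[(a)]
\item \eqref{incl} has a nonconstant solution;
\item the $\varepsilon$-solutions escape from $x_0$;
\item the $\varepsilon$-chains escape from $x_0$.
\end{enumerate}
In particular, \eqref{incl} has a solution if and only if $0\in F(x_0)$ or (c) holds.
\end{thm}

\begin{proof}
Clearly (a) implies (b). Let $x:[0,T']\to\R^2$ be an $\varepsilon$-solution and let $\eta>0$. By \eqref{tangent}, for almost every $t$ and all small $\tau$, the triple $(x(t),\dot x(t),\tau)$ is a step allowed by Definition \ref{chain} and
$$\|x(t+\tau)-x(t)-\tau\dot x(t)\|\le\eta\tau.$$
By the Vitali theorem, finitely many disjoint intervals $[t,t+\tau]$ of this kind cover $[0,T']$ up to measure $\eta$. Take the corresponding steps in their natural order, with final point $x(T')$. The jumps sum to at most $\eta(T'+c+1)$, and the first point is within $\eta(c+1)$ of $x(0)$. Choosing $\eta$ small, we see that (b) implies (c).

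Assume (c) and take escaping chains with $\varepsilon_k\to0$. By the Arzel\`a--Ascoli theorem, along a subsequence the durations converge to some $T_*\le T$ and the polygons converge uniformly to some $x$. We have $x(0)=x_0$ and $\|x(T_*)-x_0\|\ge\delta$. Proposition \ref{limit} gives (a).
\end{proof}

Condition (b) holds as soon as one continuous function grows at unit rate, on a fixed time interval, along $\varepsilon$-solutions starting arbitrarily near $x_0$ with arbitrarily small $\varepsilon$. This is what a quasi-Lyapunov function provides (cf.\ Proposition 3.2 from \cite{IKR}). The successive refinements assumed in Theorem 3.3 from \cite{IKR} are then not needed.

A solution starts from every point outside $\Sigma$, by Theorem \ref{lsc}. At almost all bad points the answer is also visible from the values of $F^\pm$ and $F$.

\begin{corol}\label{pointwise}
For all but finitely many $p\in\Sigma$, with $\nu=\nabla h(p)$, a solution starts from $p$ if and only if
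$$\max_{w\in F^+(p)}\langle\nu,w\rangle>0,\quad\text{or}\quad\min_{w\in F^-(p)}\langle\nu,w\rangle<0,\quad\text{or}\quad F(p)\cap\nu^\perp\neq\emptyset .$$
In particular, the set of initial points which admit a solution is definable.
\end{corol}

\begin{proof}
In the first two cases a solution is constructed as $y_1$ was in Step 2 above. On the definable set where the third condition holds, take a definable selection of tangent velocities. Apart from finitely many points, this set is a union of open arcs on which the selection is continuous, and Peano's theorem applies on each arc.

Suppose that all three conditions fail. Since $F^\pm(p)\subseteq F(p)$, we have $\pm\langle\nu,w\rangle<0$ for all $w\in F^\pm(p)$. So near $p$ the function $|h|$ decreases along solutions while it is positive, and a solution starting from $p$ would remain in $\Sigma$ for some time. By \eqref{tangent} and the closedness of the graph, $F(p)$ would contain a tangent vector, a contradiction.
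\end{proof}

Chains are finite objects, and this bounds the complexity of the planar problem.

\begin{corol}\label{borel}
Let $F:\R^m\times\R^2\rightrightarrows c\overline\B$ be definable and usco. The set of pairs $(a,x_0)$ such that $\dot x\in F_a(x)$, $x(0)=x_0$, has a solution is of the form $\bigcup_j\bigcap_k\bigcup_N D_{jkN}$ with definable $D_{jkN}$. Hence it is Borel.
\end{corol}

\begin{proof}
Let $(a,x_0)\in D_{jkN}$ if $0\in F_a(x_0)$, or if $F_a$ has a $\frac1k$-chain with $N$ steps and duration at most $j$ which starts in $x_0+\frac1k\B$ and ends outside $x_0+\frac1j\B$. This is a first-order condition. Apply Theorem \ref{plane}.
\end{proof}

In $\R^3$ the implication (b)$\Rightarrow$(a) fails. For example, close the graph of the field $(-x_2/\rho,x_1/\rho,1)$, where $\rho=\sqrt{x_1^2+x_2^2}>0$. Helices escape from the origin, but no solution starts there, since $\rho$ is constant along solutions and no velocity is tangent to the axis. The next theorem shows that no modification of the criterion can repair this.

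\begin{thm}\label{space}
For a set $A\subseteq\R^m$ the following are equivalent:
\begin{enumerate}[(a)]
\item $A$ is Suslin;
\item there is a semi-algebraic usco mapping $F:\R^m\times\R^3\rightrightarrows\overline\B$ such that $\dot x\in F_a(x)$ has a solution starting from every $x_0\ne0$, and has a solution starting from the origin if and only if $a\in A$;
\item for some $n$ there is a uniformly bounded usco mapping $F:\R^m\times\R^n\rightrightarrows\R^n$, not necessarily definable, such that $\dot x\in F_a(x)$ has a solution starting from the origin if and only if $a\in A$.
\end{enumerate}
\end{thm}

The effective counterpart uses the hierarchies of computability theory (cf.\ \cite{Ro}).

\begin{thm}\label{effective}
Consider usco mappings $F:\R^n\rightrightarrows\overline\B$ whose graphs are given by Boolean combinations of polynomial inequalities with rational coefficients. The existence of a solution of \eqref{incl} with $x_0=0$ is a $\Sigma^0_3$ property of the formula if $n=2$, and a $\Sigma^1_1$-complete property if $n\ge3$. In particular, it is undecidable for $n\ge3$.
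\end{thm}

Both theorems are proved at the end of Section \ref{example}. We record what the first of them means for the problem from \cite{IKR}.

\begin{corol}\label{nocriterion}
Fix an o-minimal structure and $n\ge3$.
\begin{enumerate}[(i)]
\item No condition formed from first-order statements about the graph of $F$ by countable conjunctions and disjunctions is equivalent to the solvability of \eqref{incl} with $x_0=0$ for all semi-algebraic usco mappings $F:\R^n\rightrightarrows\overline\B$.
\item For every Suslin set $A\subseteq\R^m$ there is a semi-algebraic usco mapping on $\R^{m+3}$ for which the set of initial points without a solution is exactly $(\R^m\setminus A)\times\{0\}$. So in $\R^4$ this set need not be Borel.
\end{enumerate}
\end{corol}

\begin{proof}
A condition as in (i) defines a Borel set of parameters in every semi-algebraic family. Apply Theorem \ref{space} to a Suslin set which is not Borel, adding $n-3$ coordinates with zero velocity. For (ii), take $(a,x)\mapsto\{0\}\times F_a(x)$.
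\end{proof}

The existence of finitely many semi-algebraic sets and functions with prescribed first-order properties is a condition as in (i), because it is first-order once the number and the degrees of the polynomials are bounded.

\section{An example}\label{example}

Read backwards in time, a solution starting from the origin is a curve that reaches the origin. We will force such a curve to execute a program. Its direction as seen from the origin records the current instruction, and its height encodes a real register $\kappa\ge1$.

Let $J=[1,\frac54]$, and let the parameter $a$ range over $J^m$, $m\ge0$. We use five instructions:
\begin{itemize}
\item $\ins{add}(b)$ replaces $\kappa$ by $\kappa+b$, where $b$ is rational;
\item $\ins{mul}(\lambda)$ replaces $\kappa$ by $\lambda\kappa$, where $\lambda$ is a positive rational number, possibly multiplied by some $a_i$ or $1/a_i$;
\item $\ins{nudge}$ replaces $\kappa$ by $\kappa+\delta$ with an arbitrary $\delta\in(0,\frac18]$;
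\item $\ins{frac}(r)$ keeps $\kappa$ and can be executed only if $\kappa\in\Z+[0,r]$;
\item $\ins{mant}(r)$ keeps $\kappa$ and can be executed only if $\kappa\in2^{\Z}\cdot[1,1+r]$.
\end{itemize}
In the last two, $r\in\{0,\frac14\}$.

\begin{definition}
A program is a finite planar directed graph whose edges are labelled by instructions and in which every vertex has an incoming edge. A run is an infinite directed walk together with values $\kappa_0,\kappa_1,\ldots\ge1$ at its successive vertices, such that the instruction on each edge can turn the value before it into the value after it. The first vertex and the first value are arbitrary. The run is summable if $\sum_k\kappa_k^{-2}<\infty$.
\end{definition}

\begin{prop}\label{realization}
From a program one can effectively construct a semi-algebraic usco mapping $F:J^m\times\R^3\rightrightarrows\overline\B$, defined over $\mathbb Q$, such that for every $a$:
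\begin{enumerate}[(i)]
\item $\dot x\in F_a(x)$ has a solution starting from every $x_0\ne0$;
\item if it has a solution starting from the origin, then the program has a run;
\item if the program has a summable run, then it has a solution starting from the origin.
\end{enumerate}
\end{prop}

\begin{proof}
We first build a compact polygonal set $K\subset\R^2$ and attach finitely many vectors to each point $(\xi,\kappa)\in K\times[1,\infty)$. A locally Lipschitz curve in this set is \emph{admissible} if its derivative is a.e.\ a positive multiple of a vector attached to its current position. Every attached vector will have a nonzero $\xi$-component, so an admissible curve spends zero time over any given point of $K$.

A \emph{wire} is a directed polygonal arc. Over each of its closed segments we attach $(e,0)$, where $e$ is the direction of the segment. Where no other vectors are attached, an admissible curve moves forward along the wire with constant $\kappa$. In particular, it cannot enter such a part of a wire through its terminal point. To each instruction we assign a \emph{cell} in the plane $\xi=(s,y)$, with an entrance and an exit on the $s$-axis.

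\emph{The cells of $\ins{add}$ and $\ins{mul}$.} The cell is the segment from the entrance $(0,0)$ to the exit $(1,0)$. The attached vector is
$$(1,0,b),\qquad\text{respectively}\qquad\Big(1,0,\frac{(\lambda-1)\kappa}{1+(\lambda-1)s}\Big).$$
A passage changes $\kappa$ as required.

\emph{The cell of $\ins{nudge}$.} The cell is $\{|y|\le\min\{s,1-s\}\}$, with the same entrance and exit, and the vectors are $(1,\pm1,|y|/2)$. During a passage $\kappa$ increases by $\frac12\int_0^1|y|\,ds\le\frac18$. The increment is positive, since $y\equiv0$ is not admissible. A sawtooth with teeth of widths $l_1,\dots,l_N$, $\sum l_i=1$, gives the increment $\frac18\sum l_i^2$. So every value in $(0,\frac18]$ occurs.

\emph{The cells of $\ins{frac}(r)$ and $\ins{mant}(r)$.} Let $\chi$ run at constant speed around the square $|s|+|y|=1$ on the interval $[1,2]$, with
$$\chi(1)=\chi(2)=(-1,0),\quad\chi(\tfrac54)=(0,1),\quad\chi(\tfrac32)=(1,0).$$
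Extend it by $\chi(\theta+1)=\chi(\theta)$ for $\ins{frac}$, and by $\chi(2\theta)=\chi(\theta)$, $\theta>0$, for $\ins{mant}$. For fixed $\kappa$, the annulus $1\le|s|+|y|\le2$ is partitioned into the \emph{leaves}
$$u\mapsto(2-u)\,\chi(\theta_0+\kappa u),\qquad\text{respectively}\qquad u\mapsto(2-u)\,\chi\big(\theta_0(1+(\kappa-1)u)\big),$$
where $u\in[0,1]$ and $\theta_0\in[1,2)$. Each leaf joins the outer boundary to the inner one and has length $O(\kappa)$. The tangent at the point $(2-u)\chi(\theta)$, $\theta\in[1,2]$, is
$$g=-\chi(\theta)+(2-u)\beta\chi'(\theta),\qquad\beta=\kappa,\ \text{ respectively }\ \beta=\frac{\theta(\kappa-1)}{1+(\kappa-1)u}.$$
On each of the four closed trapezoids of the annulus, $g$ is continuous, nonzero and semi-algebraic over $\mathbb Q$. We attach both $(g,0)$ and $(-g,0)$.

The entrance is $2\chi(1)$ and the exit is $2\chi(\frac32)$. The cell consists of the annulus and two wires. The inner wire runs along $\chi([1,1+r])$, then straight to the center, and then straight to $\chi(\frac32)$. The outer wire runs along $2\chi([\frac65,\frac32])$ towards the exit. The value of $\kappa$ is constant in this cell.

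The leaf of the entrance ends at $\chi(\kappa)$. This point lies in $\chi([1,1+r])$ exactly when the instruction can be executed. In that case we follow this leaf, then the inner wire, and then the leaf of $\chi(\frac32)$ outwards. The latter has $\theta_0=\frac32-\rho$, respectively $\theta_0=\frac3{2(1+\rho)}$, for some $\rho\in[0,r]$. So it brings us to the outer wire, which leads to the exit.

If the instruction cannot be executed, the leaf of the entrance misses the outer wire and meets the inner wire at most in its terminal point. Near this leaf only the vectors $(\pm g,0)$ can therefore be used. They preserve $\theta_0$, which is a locally Lipschitz function (with values in a circle) that is smooth on each trapezoid. Hence the curve remains on the leaf and never reaches the exit.

\emph{The set $K$.} Draw the graph of the program with polygonal edges having rational corners. In each edge replace a short straight piece by a rational similar copy of the cell of its instruction, directed as the edge and so small that it meets the rest of the drawing only at its entrance and exit. Transport the $\xi$-components of the vectors by the similarity, and turn the rest of the drawing into wires. Let $K$ be the resulting set. It has the following properties.
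\begin{enumerate}[(P1)]
\item An admissible curve follows a directed walk in the graph, and each completely traversed edge executes its instruction. Only finitely many edges are traversed in a compact time interval, and $\kappa$ stays bounded while the curve stays on one edge.
\item Every possible execution of an edge, from $\kappa$ to $\kappa'$, is realized by a piecewise smooth admissible curve of length $O(\kappa)$ along which the register stays between $\kappa$ and $\kappa'$.
\item Every point of $K\times(1,\infty)$ is the endpoint of a nonconstant smooth admissible curve.
\end{enumerate}
In (P3) we use that the leaves can be followed in both directions and that every vertex has an incoming edge.

\emph{The mapping $F$.} Put $\Phi(\xi,\kappa)=\kappa^{-3}(\xi,1)$ and
$$X=\Phi(K\times[1,\infty))\cup\{0\}.$$
This is the cone over $K\times\{1\}$, a compact polyhedron. For $x=\Phi(\xi,\kappa)\in X$, let $G_a(x)$ consist of the unit vectors $-D\Phi\,w/\|D\Phi\,w\|$, where $w$ is attached to $(\xi,\kappa)$, together with the zero vector if $\kappa=1$. Let $G_a(0)$ be the unit sphere, and let $G_a(x)=\emptyset$ for $x\notin X$. Let $R$ be the mapping whose graph is the closure of
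$$\Big\{\Big(x,\frac{p-x}{\|p-x\|}\Big):\ x\notin X,\ p\text{ is a nearest point of }X\text{ to }x\Big\}.$$
We set $F_a=G_a\cup R$. This mapping has nonempty values and a closed graph in $(a,x)$, and it is semi-algebraic over $\mathbb Q$. All the steps are effective, by the Tarski--Seidenberg theorem.

A solution starting in $X$ is a solution of $\dot x\in G_a(x)$. Indeed, for almost every $t$ with $x(t)\notin X$, the velocity is the unit vector pointing to a nearest point $p$. Then $\dist(x(t'),X)\le\|x(t')-p\|$ with equality at $t'=t$, so the distance has derivative $-1$. Hence the solution stays in $X$. Now triangulate $X$, and let $x$ lie in the relative interior of a simplex $\Delta$. Every $p\in X$ close to $x$ lies in the relative interior of a simplex having $\Delta$ as a face. So, if $p$ is a nearest point to $x'$, then $p-x'$ is orthogonal to $\Delta$. Thus $R(x)$ consists of unit vectors orthogonal to $\Delta$. By \eqref{tangent}, they are used only on a null set of times.

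We prove (i). From a point outside $X$ we move straight towards a nearest point. At a point of $X$ with $\kappa=1$ we stay at rest. At the remaining points of $X\setminus\{0\}$ we use the image of the curve from (P3), traversed backwards at unit speed.

We prove (ii). A solution starting from the origin is not constant. So there are $t_0<t_1$ with $x(t_0)=0$ and $0<x_3(t)<1$ on $(t_0,t_1]$. The curve $t\mapsto\Phi^{-1}(x(t_1-t))$, $0\le t<t_1-t_0$, is admissible, and $\kappa\to\infty$ along it. By (P1) it produces a run.

We prove (iii). In any run the ratios $\kappa_{k+1}/\kappa_k$ are bounded above and away from zero. We have $\|D\Phi\|=O(\kappa^{-3})$ on $K\times[1,\infty)$. So the image of the $k$-th curve from (P2) has length $O(\kappa_k^{-2})$. For a summable run these images form a curve of finite length which tends to the origin. Traversed backwards at unit speed, it is a solution.
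\end{proof}

It remains to write the programs. Let $q_l$ be the unique number in $[1,2)$ with $3^l\in2^{\Z}q_l$, $l\ge0$. These numbers are rational, and they are dense in $[1,2]$ because $\log_23$ is irrational. A \emph{box} is a product of intervals $[q_l,q_{l'}]$ with both endpoints in $J$, specified by the indices. Every interior point of $J^m$ lies in arbitrarily small boxes.

\begin{definition}
A scheme consists of a primitive recursive relation $E$ on the positive integers which has no directed cycles, and of boxes
$$B_n=\prod_{i=1}^m\big[q_{l_i(n)},q_{l'_i(n)}\big]\subseteq J^m,\qquad n\ge1,$$
with primitive recursive $l_i,l_i'$. It accepts $a$ if there is an infinite sequence $n_0,n_1,\dots$ with $(n_k,n_{k+1})\in E$ and $a\in B_{n_k}$ for all $k$.
\end{definition}

A run may start anywhere, so every inner loop of the program must terminate from every real value of the register. This is why we use primitive recursion, and why it matters that $\ins{nudge}$ cannot add zero.

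\begin{prop}\label{program}
From a scheme one can effectively construct a program which has a summable run if the scheme accepts $a$, and has no run otherwise.
\end{prop}

\begin{proof}
We assemble \emph{blocks}, that is, labelled graphs with an initial and a final vertex, starting from single edges. Series connection is written $P;Q$. Parallel connection expresses a choice. The iteration $P^*$ is a path of two edges $\ins{add}(0)$ whose middle vertex is identified with both terminals of $P$. By induction, every block remains planar when an edge joining its terminals is added. So identifying the terminals of a block gives a program.

\emph{Counters.} For a prime $p$, put $\ins{dec}_p=\ins{mul}(1/p);\ins{frac}(0)$. Let $\ins{zero}_p$ be the parallel connection of the blocks
$$\ins{add}(j);\ins{dec}_p;\ins{mul}(p);\ins{add}(-j),\qquad 0<j<p.$$
It lets an integer pass unchanged if and only if it is not divisible by $p$. Call \emph{counter blocks} those generated from $\ins{add}(0)$ and the edges $\ins{mul}(p)$ by series connection and by the rule
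$$\ins{for}_p(P)=(\ins{dec}_p;P)^*;\ins{zero}_p,$$
where $P$ is a counter block that does not involve the prime $p$. We regard the exponents in the prime factorization of an integer $\kappa$ as counters. Then $\ins{for}_p(P)$ executes $P$ as many times as the counter of $p$ indicates, and clears that counter.

With auxiliary counters, these blocks can increment, clear and copy a counter, and repeat a block as many times as the present value of a counter. By the theorem of Meyer and Ritchie \cite{MR}, such operations compute all primitive recursive functions, effectively in their definitions. So, for primitive recursive $g_1,g_2$, there is a counter block which turns $2^n3^j$ into $2^{g_1(n,j)}3^{g_2(n,j)}$ and into nothing else.

\emph{Unbounded choice.} Put
$$\ins{guess}=\big(\ins{mul}(3);\ins{nudge};\ins{frac}(\tfrac14)\big)^*;\ins{add}(-\tfrac18);\ins{frac}(0).$$
Suppose that a pass through the loop begins with $\kappa=k+f$, where $k\in\Z$ and $0\le f\le\frac14$. Since $3f+\frac18<1$, it ends with
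\begin{equation}\label{triple}
\kappa=3k+f',\qquad 3f<f'\le\tfrac14 .
\end{equation}
Hence $\ins{guess}$ can turn an integer $k$ only into $3^jk$ with $j\ge1$. Every $j\ge1$ is possible: choose the nudges so that the fractional part after the $i$-th pass is $4^{i-j}/8$.

\emph{Comparisons.} Let $\kappa=2^j3^l$ with $q_l\in J$. Since $5q_l/(4a_i)\in[1,\frac{25}{16}]$ and $q_l/a_i\in[\frac45,\frac54]$, the blocks
$$\ins{mul}(\tfrac5{4a_i});\ins{mant}(\tfrac14);\ins{mul}(\tfrac{4a_i}5)\qquad\text{and}\qquad\ins{mul}(\tfrac1{a_i});\ins{mant}(\tfrac14);\ins{mul}(a_i)$$
let $\kappa$ pass unchanged if and only if $q_l\le a_i$ and $a_i\le q_l$, respectively.

\emph{The program.} Connect the following blocks in series:
\begin{enumerate}[1.]
\item $\ins{mant}(0)$, which ensures that $\kappa=2^n$ with $n\ge0$;
\item $\ins{guess}$, which produces $2^n3^j$ with an arbitrary $j\ge1$;
\item a counter block producing $2^j$ if $(n,j)\in E$ and $3\cdot2^j$ otherwise, followed by $\ins{zero}_3$;
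\item for each $i\le m$: a counter block producing $2^j3^{l_i(j)}$, the first comparison, a counter block producing $2^j3^{l'_i(j)}$, the second comparison, and a counter block producing $2^j$.
\end{enumerate}
Identify the terminals and call the resulting vertex the \emph{head}. A round from the head to the head can turn $\kappa$ into $\kappa'$ if and only if
\begin{equation}\label{round}
\kappa=2^n,\quad\kappa'=2^j,\quad(n,j)\in E,\quad a\in B_j .
\end{equation}

We claim that every run visits the head infinitely often. Every cycle of the graph contains the head or the middle vertex of an iteration. If the claim fails, take an outermost iteration whose middle vertex is visited infinitely often. From some moment on, the run repeats the body of this iteration forever. Suppose that the body is $\ins{dec}_p;P$. After its first execution the value is a positive integer, and each further execution lowers the exponent of $p$ by one. This is impossible. Suppose that it is the body in $\ins{guess}$. After its first execution the fractional part lies in $[0,\frac14]$. By \eqref{triple}, it then becomes positive and at least triples at each pass, while remaining at most $\frac14$. This is also impossible. The claim and \eqref{round} show that if a run exists, then the scheme accepts $a$.

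Conversely, let $n_0,n_1,\dots$ witness that $a$ is accepted. By \eqref{round} there is a run with values $2^{n_k}$ at the head. The $n_k$ are distinct because $E$ has no cycles. Moreover, no vertex is visited twice with the same value. Otherwise there would be a periodic run, and the claim would give a cycle of $E$. At a vertex of $\ins{guess}$, the integer parts of the values have the form $2^{n_k}3^i$ and are pairwise distinct. At any other vertex, the values are distinct integer multiples of a fixed number, namely $1$, $1/a_i$ or $5/(4a_i)$. There are finitely many vertices, so the run is summable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{space}]
Clearly (b) implies (c). Assume (c), with $F$ bounded by $c$. Let $x:[0,T]\to\R^n$ be $c$-Lipschitz, and put $t_{ki}=iT2^{-k}$. The dyadic difference quotients converge to $\dot x$ a.e., and the graph of $F$ is closed. Hence $x$ solves $\dot x\in F_a(x)$ if and only if
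\begin{equation}\label{test}
\lim_{k\to\infty}2^{-k}\sum_{i<2^k}\dist\left(\Big(a,\,x(t_{ki}),\,\frac{x(t_{k,i+1})-x(t_{ki})}{T2^{-k}}\Big),\ \operatorname{graph}F\right)=0 .
\end{equation}
This is a Borel condition on $(a,x)\in\R^m\times C([0,T],\R^n)$. Adding the condition $x(0)=0$, projecting, and taking the union over $T=1,\frac12,\frac13,\dots$, we obtain (a).

Assume (a). Applying the homeomorphism $t\mapsto\frac98+\frac t{8(1+|t|)}$ in each coordinate, we may suppose that $A\subseteq(1,\frac54)^m$ and that the parameter ranges over this cube. If $A\ne\emptyset$, let $A=f(\N^\N)$ with $f$ continuous. Number, in a primitive recursive way, the pairs $(\sigma,B)$ consisting of a finite sequence $\sigma$ of natural numbers and a box $B\subseteq J^m$. Let $W$ be the set of the numbers of those pairs for which
$$\operatorname{diam}B\le2^{-|\sigma|}\quad\text{and}\quad f(\alpha)\in B\text{ for some }\alpha\text{ extending }\sigma .$$
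If $A=\emptyset$, put $W=\emptyset$. By the continuity of $f$, a point $a$ of the open cube belongs to $A$ if and only if there are pairs $(\sigma_k,B^k)$ with numbers in $W$ such that $a\in B^k$ and $\sigma_{k+1}$ properly extends $\sigma_k$ for all $k$.

We store $W$ in one more parameter,
$$\omega=1+\sum_{e\ge0}d_e4^{-e-2}\in(1,\tfrac54),\qquad d_e=2\text{ if }e\in W,\quad d_e=1\text{ otherwise}.$$
The number $4^{e+2}\omega$ lies in $4\Z+d_e+[\frac13,\frac23]$. Say that a one-dimensional box $I$ \emph{certifies} $e$ if $4^{e+2}I\subseteq(4i+2,4i+3)$ for some integer $i$. Then $e\in W$ if and only if $\omega$ lies in a box which certifies $e$.

Define a scheme with $m+1$ parameters as follows. Code by positive integers the triples $(\sigma,B,I)$ in which $I$ certifies the number of $(\sigma,B)$. Assign to such a code the box $B\times I$. Join two codes by $E$ when the second sequence properly extends the first. All other integers are isolated and carry the box $[q_0,q_0]^{m+1}$. These data are primitive recursive, and the scheme accepts $(a,\omega)$ if and only if $a\in A$. Propositions \ref{program} and \ref{realization}, with the last parameter fixed at $\omega$, give (b).
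\end{proof}

\begin{proof}[Proof of Theorem \ref{effective}]
For $n=2$, the conditions $D_{jkN}$ from Corollary \ref{borel} are uniformly decidable by the Tarski--Seidenberg theorem. So the property is $\Sigma^0_3$. For every $n$, condition \eqref{test} is arithmetical in a code of the values $x(t_{ki})$. So the property is $\Sigma^1_1$.

By Kleene's normal form (cf.\ \cite{Ro}), every $\Sigma^1_1$ set of integers has the form $\{e:\mathcal T_e\text{ has an infinite branch}\}$ with uniformly primitive recursive trees $\mathcal T_e$. Proper extension on the codes of the nodes of $\mathcal T_e$ is a scheme with $m=0$, which accepts exactly when there is an infinite branch. Propositions \ref{program} and \ref{realization} give a many-one reduction to our problem for $n=3$. For $n>3$ we add coordinates with zero velocity.
\end{proof}

\section{Concluding remarks}

The two halves of the paper turn on the same point. In the plane, two transversal arcs have to meet, and this converts a relaxed motion into a true one with the same endpoints. In $\R^3$ the cell of $\ins{nudge}$ has a relaxed passage whose endpoint no true passage attains. This defect suffices to choose an arbitrary integer while excluding an endless choice. The scheme used for Theorem \ref{space} does not depend on $A$. Thus, for each $m$, a single family with rational coefficients realizes all Suslin subsets of $\R^m$ as one additional constant varies.

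Corollary \ref{nocriterion} does not exclude conditions which quantify over arbitrary functions or over infinite sequences of partitions, as the hypotheses in \cite{KR} and \cite{IKR} do. It shows that, from dimension three on, a necessary and sufficient condition cannot do without a quantifier of this kind, even for semi-algebraic data.

We close with three open problems.

1. Upper semi-continuity is used in the proof of Theorem \ref{plane}. Does Corollary \ref{borel} hold for all definable planar mappings with closed values?

2. For a single definable usco mapping, the set of initial points which admit a solution is definable in $\R^2$ and may be non-Borel in $\R^4$. Is it always Borel in $\R^3$?

3. Our example has two velocities on some open sets. Is there a Borel criterion for two analytic vector fields separated by an analytic hypersurface, without the assumptions made in \cite{I}?

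\end{document}
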